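# A Short Proof of the Approximation Theorem for All-or-Nothing Paths in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value of an all-or-nothing path is the sum of its arc profits times the product of its arc probabilities. For acyclic graphs with $n$ vertices, $m$ arcs and nonnegative profits, Goldberg and Poss showed that a path with at least $1-\epsilon$ times the maximum value can be found in $O(\frac1\epsilon m^2n\log n)$ arithmetic operations. They also gave bounds that depend on the sizes of the profits or of the probabilities. We derive all of these bounds from one pass of a dynamic program, whose error analysis is a single exchange inequality. The argument needs no estimate of the optimum and no search for a scaling factor. It also lowers the strongly polynomial bound to $O(\frac1\epsilon mn)$.

**Keywords:** acyclic networks, dynamic programming, interval partitioning, FPTAS

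## 1 Introduction

In a series system, a profit is earned only if every component works. When components fail independently, the expected profit is a sum of profits multiplied by a product of probabilities. Goldberg and Rudolf (2017) studied the maximization of this quantity over the subsets of a set of items. They proved NP-hardness and gave a fully polynomial time approximation scheme (FPTAS). Goldberg and Poss (2020) extended the model to paths, with applications to power subsystem design and project subcontracting.

The main result of Goldberg and Poss is an FPTAS for directed acyclic graphs (DAGs) with nonnegative profits. Their strongly polynomial scheme rounds the profits and solves a dynamic program (DP). The correct rounding unit depends on the unknown total profit of an optimal path. They therefore cover its possible values by $m$ intervals, split each into $O(\log n)$ ranges, and solve a DP for every range. A second scheme, with its own DP and analysis, rounds the probabilities.

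As they point out, another route is to approximate the Pareto set of profit and probability (Hansen, 1980; Warburton, 1987). This can be done concisely by keeping one path in each cell of a geometric grid; see Woeginger (2000) and Tsaggouris and Zaroliagis (2009). However, the number of cells grows with the range of the data, so this argument alone does not give a strongly polynomial bound.

The proof below uses two known ideas. The first is the interval partitioning of Sahni (1977), which keeps one partial solution in each of several equal intervals and adds up the errors over the stages. The second is to describe a path by its probability and its *expected* profit, as in the expectation semiring of Eisner (2002). Our contribution is the observation, in Lemma 1, that with this description the interval width can be set locally, from the most reliable candidate path at each vertex. The error is then bounded by a small fraction of the value of another feasible path, so no scale has to be guessed.

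Section 2 states the problem and the bounds to be proved. Section 3 gives the identity behind the DP, and Section 4 contains the scheme and its analysis. No earlier result is used in the proofs, apart from graph search and topological sorting.

## 2 Problem Definition

Let $G=(V,E)$ be a DAG with $n$ vertices, none of them isolated, and $m$ arcs. Parallel arcs are allowed. Each arc $e$ has a rational profit $c_e\ge0$ and a rational probability $p_e\in[0,1]$, and $p_{\min}$ denotes the smallest probability. For a path $\pi$, let

$$C(\pi)=\sum_{e\in\pi}c_e,\qquad P(\pi)=\prod_{e\in\pi}p_e,\qquad z(\pi)=C(\pi)P(\pi).$$

The empty path has $P=1$ and $z=0$. Given a source $s$ and a sink $t\neq s$ reachable from it, let $z^*$ be the maximum of $z$ over the $s$–$t$ paths. For a rational $0<\epsilon<1$, the task is to find an $s$–$t$ path of value at least $(1-\epsilon)z^*$.

Goldberg and Poss (2020) do so within the following bounds.

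| Their statement | Running time |
|---|---|
| Proposition 6, given bounds $\ell\le C(\pi^*)\le u$ for an optimal $\pi^*$ | $O(\frac1\epsilon mn\log(u/\ell))$ |
| Corollary 1, for profits in $[c_{\min},c_{\max}]$ | $O(\frac1\epsilon mn\log(nc_{\max}/c_{\min}))$ |
| Proposition 7 | $O(\frac1\epsilon m^2n\log n)$ |
| Proposition 8 | $O(\frac1\epsilon mn^2\log(1/p_{\min}))$ |

As in their analysis, arithmetic operations, comparisons and rounding to an integer take unit time. The logarithms in the first three rows count DP runs and are read as being at least 1. The last row leaves implicit the $O(m)$ time needed to read the input.

We may assume that all probabilities are positive and that every vertex is reachable from $s$. To arrange this in $O(m)$ time, delete the arcs of probability zero and then the unreachable vertices. If $t$ is deleted, every original $s$–$t$ path has value zero and is optimal. Otherwise $z^*$ is unchanged, $m$ and $n$ do not increase, and $p_{\min}$ does not decrease.

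## 3 Dynamic Programming

Suppose that a path $\alpha$ ends where a path $\beta$ begins. Since $G$ is acyclic, their concatenation $\alpha\beta$ is also a path. Its value is $(C(\alpha)+C(\beta))P(\alpha)P(\beta)$, that is,

$$z(\alpha\beta)=z(\alpha)P(\beta)+P(\alpha)z(\beta). \tag{1}$$

This is the product rule of Eisner (2002). It shows that among $s$–$v$ paths of equal probability, a DP needs to keep only one of largest value $z$. The scheme in the next section applies the same rule to paths of nearly equal probability.

## 4 Approximation Scheme

Algorithm 1 builds a list $L(v)$ of $s$–$v$ paths for each vertex $v$.

---

**Algorithm 1** Probability Partitioning Approximation Scheme

**Input:** $G=(V,E)$, $s$, $t$, $p$, $c$, $0<\epsilon<1$

1. Set $\eta\leftarrow\epsilon/n$, and let $L(s)$ consist of the empty path.
2. For each $v\ne s$, in topological order:
   - Form the candidates $A(v)\leftarrow\{\alpha e:\ e=(w,v)\in E,\ \alpha\in L(w)\}$.
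   - Set $M_v\leftarrow\max\{P(\alpha):\alpha\in A(v)\}$.
   - Group the candidates $\alpha$ by the integer $\lfloor P(\alpha)/(\eta M_v)\rfloor$.
   - Let $L(v)$ consist of one path of largest value $z$ from each group.

**Output:** a path of largest value $z$ in $L(t)$

---

By the assumptions of Section 2, every $A(v)$ is nonempty and every $M_v$ is positive. The lemma below bounds the loss from discarding a candidate.

**Lemma 1.** *Let $\alpha\in A(v)$, and let $\alpha'\in L(v)$ be the path kept from its group. Then every $v$–$t$ path $\beta$ satisfies $z(\alpha\beta)-z(\alpha'\beta)\le\eta z^*$.*

*Proof.* Choose $\mu\in A(v)$ with $P(\mu)=M_v$. By construction, $z(\alpha)\le z(\alpha')$ and $P(\alpha)-P(\alpha')\le\eta P(\mu)$. Hence, by (1),

$$z(\alpha\beta)-z(\alpha'\beta)\ \le\ \eta\,P(\mu)z(\beta)\ \le\ \eta\,z(\mu\beta)\ \le\ \eta z^*.$$

The second inequality follows from (1) and $z(\mu)\ge0$. The third holds because $\mu\beta$ is an $s$–$t$ path. □

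Applying the lemma once for each arc of an optimal path gives the main result.

**Proposition 1.** *In a DAG with nonnegative profits, Algorithm 1 finds an $s$–$t$ path of value at least $(1-\epsilon)z^*$ in time*

$$O\!\left(m+\frac{mn}{\epsilon}\left(1-p_{\min}^{\,n}\right)\right).$$

*Proof.* Let $e_1\cdots e_h$ be an optimal path, so that $h<n$. Let $\alpha_0$ be the empty path, and for $i=1,\dots,h$ let $\alpha_i$ be the path kept from the group of the candidate $\alpha_{i-1}e_i$. The values

$$z(\alpha_i\,e_{i+1}\cdots e_h),\qquad i=0,\dots,h,$$

start at $z^*$, and by Lemma 1 they drop by at most $\eta z^*$ at each step. Thus $\alpha_h\in L(t)$ has value at least $(1-h\eta)z^*\ge(1-\epsilon)z^*$.

Every $\alpha\in A(v)$ satisfies $p_{\min}^{\,n}\le P(\alpha)/M_v\le1$. The group indices therefore lie among at most $K=2+(1-p_{\min}^{\,n})/\eta$ consecutive integers. So each list has at most $K$ paths, and there are at most $mK$ candidates in total. Store a path as its pair $(P,z)$, its last arc and a pointer to its prefix, and store the groups in an array. Each candidate then takes constant time, for a total of $O(mK)$. □

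**Corollary 1.** *In a DAG with nonnegative profits, Algorithm 1 is a strongly polynomial FPTAS with running time $O(\frac1\epsilon mn)$. For $p_{\min}>0$, its running time is also $O(m+\frac1\epsilon mn^2\log(1/p_{\min}))$. In particular, it meets all four bounds listed in Section 2.*

*Proof.* Use $1-x\le1$ and $1-x\le\ln(1/x)$ with $x=p_{\min}^{\,n}$. Each $P(\alpha)$ is a product of fewer than $n$ input numbers, and $z(\alpha)$ is that product times a sum of fewer than $n$ input numbers. Hence all numbers computed have polynomial encoding length. □

The next example shows why paths must be compared by expected profit $z$, rather than by total profit $C$ as in a bicriteria DP.

**Example 1.** *Let $V=\{s,t\}$, let $N>2/\epsilon$ be an integer, and take three parallel arcs whose pairs $(c_e,p_e)$ are $(1,1)$, $(N^2,N^{-1})$ and $(N^3,N^{-3})$. Their values are $1$, $N$ and $1$, and the last two form one group. Keeping the arc of larger total profit would give value $1$, whereas $z^*=N$. Algorithm 1 keeps the first two arcs. Neither has more than a $1/N$ fraction of the profit of the third, so the lists need not approximate the Pareto set of $(C,P)$.*

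**Discussion.** Identity (1), Lemma 1 and Proposition 1 take the place of the two DP formulations, the two rounding analyses and the two nested searches over scales in Goldberg and Poss (2020). Those searches arise because a profitable path may be very unreliable, so its total profit says little about the right rounding unit. In Lemma 1, the quantity $P(\mu)z(\beta)$ that controls the error is automatically at most $z^*$. The same inequality allows equal intervals to replace a geometric grid, which is why there are only $O(n/\epsilon)$ groups, whatever the data.

The subset problem of Goldberg and Rudolf (2017) with $k$ items is the special case of a chain with $k$ pairs of parallel arcs. In each pair, one arc represents an item and the other has profit 0 and probability 1. Corollary 1 gives time $O(k^2/\epsilon)$ for this problem, compared with the $O(\frac1\epsilon k^3\log k)$ that Goldberg and Poss obtain from the same reduction.

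## 5 Conclusion

For acyclic graphs with nonnegative profits, the approximation results of Goldberg and Poss follow from one DP pass and one exchange inequality. The resulting strongly polynomial bound is smaller than theirs by a factor of $m\log n$. Their hardness result, exact methods and experiments are separate from the approximation theorem and are not revisited here.

## References

Jason Eisner. Parameter estimation for probabilistic finite-state transducers. In *Proceedings of the 40th Annual Meeting of the Association for Computational Linguistics*, pages 1–8, 2002.

Noam Goldberg and Michael Poss. Maximum probabilistic all-or-nothing paths. *European Journal of Operational Research*, 2020. Statement numbers refer to the manuscript of December 17, 2019.

Noam Goldberg and Gabor Rudolf. On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406, 2017.

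Pierre Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making Theory and Application*, pages 109–127. Springer, 1980.

Sartaj Sahni. General techniques for combinatorial approximation. *Operations Research*, 25(6):920–936, 1977.

George Tsaggouris and Christos Zaroliagis. Multiobjective optimization: Improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45(1):162–186, 2009.

Arthur Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. *Operations Research*, 35(1):70–79, 1987.

Gerhard J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12(1):57–74, 2000.
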